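# A two-step iteration method with a subquadratic sweep count for uniformly elliptic vertical nonlinear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** For vertical nonlinear complementarity problems that come from elliptic equations on a grid of mesh size $h$, the usual splitting iterations need a number of sweeps of order $h^{-2}$. We construct a two-step method that reaches relative accuracy $\varepsilon$ in $O(h^{-2+\delta}\log(2/\varepsilon))$ sweeps. We assume that the domain is bounded and that each operator is a monotone, uniformly elliptic difference operator with a fixed stencil and bounded lower-order coefficients. No symmetry, convexity or Cordes condition is required, and no regularity of the coefficients, the domain or the contact set. Obstacle problems for Bellman and Isaacs equations are therefore covered in every dimension $d\ge2$. The exponent $\delta>0$ depends only on the stencil and the ellipticity ratio. It is small, and we do not compute it.

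**Keywords:** vertical nonlinear complementarity problem; two-step method; momentum; Isaacs equation; Krylov–Safonov estimate

**Mathematics Subject Classification:** 65F10, 65N22, 90C33

## 1. Introduction

Given matrices $M_1,\dots,M_s\in\mathbb R^{n\times n}$ and mappings $u_1,\dots,u_s:\mathbb R^n\to\mathbb R^n$, the vertical nonlinear complementarity problem (VNCP) asks for a vector $z$ with

$$\min\{z,r_1(z),\dots,r_s(z)\}=0,\qquad r_i(z)=M_iz+u_i(z), \tag{1.1}$$

where the minimum is componentwise. Large instances arise when problems of stochastic control and optimal stopping are discretized. We call the work of evaluating all components of $r_1,\dots,r_s$ once a *sweep*.

Modulus-based matrix splitting methods were introduced for linear complementarity problems by Bai [2] and given a two-step form by Zhang [27]. They were carried over to vertical problems in [20, 24]. Guo, Lu and Zheng [13] proposed a two-step version for (1.1), and asked for better splittings and further acceleration techniques. Their Hamilton–Jacobi–Bellman example shows the main difficulty. With 256, 512 and 1024 grid points per direction, their two-step Gauss–Seidel method takes 39, 145 and 569 iterations. The second splitting improves a constant factor, but the count still grows like $h^{-2}$.

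For symmetric problems this order can be lowered by overrelaxation or momentum; see [26] for linear systems and [5] for variational obstacle problems. A VNCP selects its rows from several matrices, so it usually has no energy functional, even if every $M_i$ is symmetric. Momentum for nonvariational elliptic equations was explored in [22]. Policy iteration and multigrid are widely used [3, 14], and there is a Hilbert space theory under the Cordes condition [10, 23]. If the $r_i$ are affine with M-matrix structure, the problem is a linear program, to which separator-based solvers apply [8].

For general Markov decision processes, methods that only combine past residuals cannot improve the order of value iteration [12, 17]. Fewer evaluations suffice if an accurate surrogate model can be solved at no cost [6]. Akian, Gaubert, Qu and Saadi [1] proved acceleration for nonsymmetric affine problems under spectral conditions, and pointed out that these conditions have no known nonlinear analogue.

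Our aim is to lower the exponent $2$ for the whole class of uniformly elliptic VNCPs, defined by Assumption (A) below. The main result, Theorem 3.2, gives the bound $O(h^{-2+\delta}\log(2/\varepsilon))$ on the number of sweeps. Here $\delta>0$ is small, but it does not depend on $s$, the domain or the lower-order terms. The $r_i$ may be nonconvex and nonsmooth, and they are accessed only through values of their components. Faster methods exist for special subclasses, but to our knowledge no bound with exponent below $2$ was known for this class.

The proof has two parts.

- Without the constraint $z\ge0$, a stationary iteration with $O(\log(1/h))$ momentum terms is accelerated on boxes (Theorem 3.1). The Krylov–Safonov estimate [15] takes the place of spectral information.
- That estimate fails near the contact set. However, a barrier argument shows that no acceleration is needed there, however irregular the set is.

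Momentum with geometrically spaced memory lengths appears in [19]. It was analyzed for quadratic objectives by Yarotsky [25], and nested extrapolation was used in [11]. Our comparison across scales follows the perturbation method of Caffarelli [4]. The analysis of overlapping block solves by the maximum principle is as in Lions [18].

Section 2 describes the problem class and the method, and Section 3 contains the analysis. Examples are given in Section 4 and conclusions in Section 5.

## 2. New method

We first fix the notation and collect two preliminary results.

Let $d\ge2$ and $\lambda\in(0,1]$. Let $E=-E\subset\mathbb Z^d\setminus\{0\}$ be a finite stencil that contains the coordinate unit vectors. The maximum norm is written $|x|$ for lattice points and $\|z\|$ for vectors. Put $R_E=\max_{\nu\in E}|\nu|$.

The unknowns are indexed by a set $D\subset\mathbb Z^d$ of $n$ points, and vectors in $\mathbb R^D$ are extended by zero to $\mathbb Z^d$. A *box* is a product of integer intervals. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $E$ and $\lambda$.

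For $N\ge1$, let $\mathcal L_N$ be the set of operators

$$(Lw)(x)=\sum_{\nu\in E}a(x,\nu)\big(w(x+\nu)-w(x)\big)-\kappa(x)w(x),\qquad x\in D,$$

whose coefficients satisfy

$$\lambda\le a(x,\nu)\le1,\qquad |a(x,\nu)-a(x,-\nu)|\le N^{-1},\qquad 0\le\kappa(x)\le N^{-2}. \tag{2.1}$$

A map $r:\mathbb R^D\to\mathbb R^D$ is called *$N$-elliptic* if for all $z,z'$ there is $L\in\mathcal L_N$ with $r(z)-r(z')=-L(z-z')$.

**Assumption (A).** *The maps $r_1,\dots,r_s$ are $N$-elliptic, and $\operatorname{diam}D\le bN$ for a fixed $b\ge1$.*

For a difference scheme scaled by $h^2$, the number $N$ is a constant multiple of $1/h$; see Section 4.

Put $F=-\min_i r_i$. For real numbers, $\min_i\alpha_i-\min_i\alpha_i'$ is a convex combination of the differences $\alpha_i-\alpha_i'$. The conditions (2.1) are convex and concern each row separately. Hence for all $z,z'$,

$$F(z)-F(z')=L(z-z')\quad\text{for some }L\in\mathcal L_N. \tag{2.2}$$

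The same argument shows that a maximum of $N$-elliptic maps is $N$-elliptic.

For a measurable family $L(t)\in\mathcal L_N$, let $U(t,t')$, $t\ge t'$, be the evolution matrices of $g'=L(t)g$ on $\mathbb R^D$. They are nonnegative and have row sums at most $1$.

**Lemma 2.1.** *Assume (A). There are a constant $K_b$, depending only on $E,\lambda,b$, and a function $\varphi$ on $D\cup(D+E)$ such that $1\le\varphi\le K_b$ and $L\varphi\le-N^{-2}$ on $D$ for all $L\in\mathcal L_N$. Moreover:*

1. *If $Lw\ge0$ on $D'\subset D$ and $w\le0$ off $D'$, then $w\le0$. For $w\in\mathbb R^D$ we have $\|w\|\le K_bN^2\|Lw\|$.*
2. *$\|U(t,t')\|\le K_b\exp\big(-(t-t')/(K_bN^2)\big)$.*
3. *For $0<\eta\le1/(|E|+1)$, the matrices $I+\eta L$ are nonnegative and $z\mapsto z+\eta F(z)$ is order preserving. The equation $F(z)=0$ has a unique solution $\hat z$, and (1.1) has a unique solution $z^*$.*

*Proof.* Translate $D$ so that $0\le x_1\le bN$ on $D$. By (2.1), $|\sum_\nu a(x,\nu)\nu|\le C/N$. The function $e^t-1-t$ is nonnegative, and it is at least $t^2/2$ for $t\ge0$. So for a large constant $A_0$,

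$$\sum_\nu a(x,\nu)\big(e^{A_0\nu_1/N}-1\big)\ge\frac{\lambda A_0^2/2-CA_0}{N^2}\ge\frac1{N^2}.$$

Take $K_b=1+e^{A_0(b+R_E)}$ and $\varphi=K_b-e^{A_0x_1/N}$.

At a positive maximum of $w/\varphi$ in $D'$ we would have $Lw<0$. This proves the first claim of (1). The second follows by applying it to $\pm w-N^2\|Lw\|\varphi$.

The restriction of $\varphi$ to $D$ satisfies $L\varphi\le-\varphi/(K_bN^2)$, which gives (2).

The sign of $I+\eta L$ follows from (2.1). By (2.2), the maps $z+\eta F(z)$ and $\max\{0,z+\eta F(z)\}$ are order preserving contractions in the norm $\|z/\varphi\|$. Their fixed points are $\hat z$ and $z^*$. □

The only deep result that we use is the discrete parabolic Harnack inequality. We take it from Deuschel and Guo [7, Theorem 6 of the first arXiv version], with time reversed; see also [16].

*Let $d'\ge2$, let $\mathbf e_1,\dots,\mathbf e_{d'}$ be the unit vectors of $\mathbb Z^{d'}$, and let $a_j(t,y)\in[\lambda,1]$ be measurable in $t$. Suppose that $g\ge0$ satisfies*

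$$\partial_tg(t,y)=\sum_{j=1}^{d'}a_j(t,y)\big(g(t,y+\mathbf e_j)+g(t,y-\mathbf e_j)-2g(t,y)\big)$$

*for $|y|_2\le2R$ and $0<t<R^2$. Then*

$$\sup_{|y|_2\le R/2,\ 0<t<R^2/4}g\ \le\ C(d',\lambda)\inf_{|y|_2\le R/2,\ R^2/2<t<3R^2/4}g. \tag{2.3}$$

Call $L\in\mathcal L_N$ *balanced* if $a(x,\nu)=a(x,-\nu)$ and $\kappa=0$.

**Lemma 2.2.** *There is $\alpha=\alpha(E,\lambda)\in(0,1)$ with the following property. Let $R\ge1$, and let $g'=L(\cdot)g$ with balanced measurable $L(\cdot)$ in the cylinder $\mathcal C=\{(t',y):|t'-t|\le R^2,\ |y-x|\le R\}$. Then*

$$|g(t,y)-g(t,x)|\le C\Big(\frac{|y-x|}R\Big)^\alpha\Big(\sup_{\mathcal C}g-\inf_{\mathcal C}g\Big),\qquad |y-x|\le R.$$

*Proof.* Choose one vector $\nu_j$ from each pair $\pm\nu$ in $E$, starting with the $d$ unit vectors. Compose $g$ with the map $y\mapsto x+\sum_jy_j\nu_j$ on $\mathbb Z^{|E|/2}$. This gives a solution of the nearest-neighbour equation in a ball of radius $cR$.

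Apply (2.3) to $\sup g-g$ and to $g-\inf g$, and add the two inequalities. The oscillation on the later small cylinder is then at most $1-c$ times the oscillation on the large one. Iterating on cylinders that shrink to $(t,0)$ gives the claim. □

The new method uses the following inner iteration, which ignores the constraint $z\ge0$. Its parameters are an integer $\ell\ge4$ and a number $0<\eta\le1/(|E|+1)$. In particular $\eta<1/4$. Put

$$J=\lfloor\log_\ell N\rfloor,\qquad \gamma_j=(1-\eta)^j,\qquad \beta_j=\eta\gamma_{j-1},\qquad t_j=\gamma_j\ell^{2j},\qquad \delta_0=\frac{-\log(1-\eta)}{\log\ell}.$$

**Method 2.1 (multiscale momentum).** *Given $z^0$, set $v_1^0=\dots=v_J^0=0$. For $k=0,1,2,\dots$, compute*

$$\begin{cases}w^k=F(z^k)+\sum_{j=1}^J\beta_jv_j^k,\\[2pt] z^{k+1}=z^k+\eta w^k,\\[2pt] v_j^{k+1}=v_j^k+\dfrac{\eta}{t_j}(w^k-v_j^k),\qquad 1\le j\le J.\end{cases} \tag{2.4}$$

The vector $v_j$ averages the velocity $w$ over a time of order $t_j$. For motions slower than $t_i$ one expects $v_j\approx w$ for all $j\le i$. Since $\sum_{j\le i}\beta_j=1-\gamma_i$, such motions should be sped up by the factor $1/\gamma_i$.

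For the VNCP itself, put

$$q=\lambda^{-1}\Big(1+\sum_{\nu\in E}|\nu|_2^2\Big),\qquad \rho=\lfloor N^{2/(q+4)}\rfloor,\qquad m=\lceil\rho^{2-\delta_0}\log^2N\rceil .$$

Partition $\mathbb Z^d$ into cubes $Q^\circ$ with $\rho$ points per side. Let $Q$ be the concentric cube with $3\rho$ points per side, and let $\mathcal Q$ be the family of those $Q$ that lie in $D$. For $y\in\mathbb R^Q$, let $F_Q(y;z)$ be the restriction to $Q$ of the value of $F$ at the vector equal to $y$ on $Q$ and to $z$ elsewhere. If $3\rho\le N$, then $-F_Q(\cdot\,;z)$ is $3\rho$-elliptic on the box $Q$.

**Method 2.2 (two-step method).** *Set $z^{(0)}=0$. For $k=0,1,2,\dots$, do the following.*

*Step 1. Compute*

$$z^{(k+\frac12)}=z^{(k)}+\frac\eta2\big(F(z^{(k)})+|F(z^{(k)})|\big),$$

*where the modulus is componentwise.*

*Step 2. For each $Q\in\mathcal Q$, apply $m$ iterations of Method 2.1, with $3\rho$ in place of $N$, to $F_Q(\cdot\,;z^{(k+\frac12)})$. Start from the restriction of $z^{(k+\frac12)}$ and call the result $y_Q$. For $x\in Q^\circ$ set*

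$$z^{(k+1)}(x)=\max\Big\{z^{(k+\frac12)}(x),\ y_Q(x)-N\big\|F_Q(y_Q;z^{(k+\frac12)})\big\|\Big\}.$$

*At all other points set $z^{(k+1)}(x)=z^{(k+\frac12)}(x)$.*

The method never has to identify the contact set $\{z^*=0\}$.

## 3. Convergence analysis

For $w\in\mathbb R^D$ and an integer $R\ge1$, put

$$\operatorname{osc}_R(w)=\max\{|w(x)-w(y)|:x,y\in\mathbb Z^d,\ |x-y|\le R\}.$$

Until $\ell$ and $\eta$ are fixed in Theorem 3.1, the constants $C$ do not depend on them.

**Lemma 3.1.** *Let $D$ be a box, and let $R=\ell^i\le N$ with $i\ge1$. Suppose $g'=L(t)g$ on $[0,R^2]$, with $L(t)\in\mathcal L_N$ measurable. If $t,t'\in[R^2/2,R^2]$ and $|t-t'|\le2(R/\ell)^2$, then*

$$\operatorname{osc}_{R/\ell}(g(t))+\|g(t)-g(t')\|\le C\ell^{-\alpha/4}\operatorname{osc}_R(g(0))+C\frac RN\|g(0)\|.$$

*Proof.* We first remove the lower-order terms. Let $\bar L(t)$ be the balanced operator with coefficients $(a(x,\nu)+a(x,-\nu))/2$. Let $\bar g'=\bar L\bar g$ with $\bar g(0)=g(0)$. Normalize $\|g(0)\|=1$, so that $\|\bar g\|\le1$. With $\Gamma(t,x)=\sum_\nu(\bar g(t,x+\nu)-\bar g(t,x))^2$, we have

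$$|(L-\bar L)\bar g|\le CN^{-1}\Gamma^{1/2}+N^{-2},\qquad L(\bar g^2)\ge2\bar gL\bar g+\lambda\Gamma .$$

Hence $(\bar g^2)'-L(\bar g^2)\le-\lambda\Gamma/2+CN^{-2}$. Duhamel's formula and $\bar g^2\ge0$ give $\int_0^tU(t,\sigma)\Gamma(\sigma)\,d\sigma\le C$ for $t\le R^2$. By the Cauchy–Schwarz inequality,

$$\|g(t)-\bar g(t)\|=\Big\|\int_0^tU(t,\sigma)(L-\bar L)\bar g\,d\sigma\Big\|\le\frac{C\sqrt t}N+\frac t{N^2}\le\frac{CR}N .$$

It remains to prove the bound $C\ell^{-\alpha/4}\omega$ for $\bar g$, where $\omega=\operatorname{osc}_R(g(0))$.

Extend $\bar L$ and $\bar g$ to $[0,2R^2]$. We have $\bar g(t,x)=\mathbb E\,\bar g(t',X_{t-t'})$ for $t'\le t$. Here $X_\sigma$ is the walk with generator $\bar L(t-\sigma)$ that starts at $x$ and stops on leaving $D$. It is a martingale with $\mathbb E|X_\sigma-x|^2\le C\sigma$.

For every integer $R'\ge1$ we have $|w(y)-w(x)|\le(1+|y-x|/R')\operatorname{osc}_{R'}(w)$. Therefore

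$$\|\bar g(t)-\bar g(t')\|\le C\operatorname{osc}_{R'}(\bar g(t')),\qquad 0\le t-t'\le2R'^2. \tag{3.1}$$

In particular $\|\bar g(t)-g(0)\|\le C\omega$ on $[0,2R^2]$. By (3.1) with $R'=R/\ell$, it suffices to bound the spatial oscillation.

Let $t\in[R^2/2,R^2]$, $|x-y|\le R/\ell$ and $R_1=R/\sqrt\ell$. If the cube of radius $R_1$ about $x$ lies in $D$, Lemma 2.2 gives $|\bar g(t,x)-\bar g(t,y)|\le C\ell^{-\alpha/2}\omega$.

Otherwise both $x$ and $y$ are within $2R_1$ of a point outside $D$. We show that $|\bar g(t,x)|\le C\ell^{-1/4}\omega$ at every such $x\in D$. Let $Y$ be $R_E$ plus the signed distance of $X$ from the face of $D$ nearest to $x$. Then $Y$ is a nonnegative martingale with $Y_0\le CR_1$. Its predictable quadratic variation grows at rate at least $2\lambda$ while $X\in D$.

Let $\tau$ be the first time at which $X\notin D$ or $Y\ge R$. Optional stopping gives

$$\mathbb P(Y_\tau\ge R)\le Y_0/R,\qquad 2\lambda\,\mathbb E\tau\le(R+R_E)Y_0 .$$

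Thus $\mathbb P(X_t\in D)\le CR_1/R=C\ell^{-1/2}$. Since $g(0)$ vanishes outside $D$,

$$|g(0,X_t)|\le\big(2+|X_t-x|/R\big)\,\omega\,\mathbf 1_{\{X_t\in D\}}.$$

The Cauchy–Schwarz inequality completes the proof. □

Next we write Method 2.1 in continuous time, assuming (A) with $b=1$. For $k<0$ put $z^k=z^0$ and $w^k=v_j^k=0$. For $k\eta\le t<(k+1)\eta$ put

$$w(t)=w^k,\qquad v_j(t)=v_j^k,\qquad z(t)=z^k+(t-k\eta)w^k.$$

Then $z'=w$ almost everywhere. Let

$$\mu=\frac1{4K_1\gamma_JN^2},\qquad f(t)=\|F(z^0)\|e^{-\mu t}.$$

Note that $t_0=1$, $t_j\ge8t_{j-1}$ and $\mu t_J\le1/4$.

Fix $T>0$. Let $A$ be the least number such that, with $B_i(t)=2^{i-J}Ae^{-\mu t}$,

$$\|w(t)\|\le B_J(t),\qquad \operatorname{osc}_{\ell^i}(w(t))\le B_i(t),\qquad \|w(t)-w(t')\|\le B_i(t) \tag{3.2}$$

for all $0\le i\le J$, $t\le T$ and $t'\in[t-t_i,t]$. This number is finite, because $w$ vanishes for $t<0$ and takes finitely many values on $[0,T]$. We shall bound it independently of $T$.

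**Lemma 3.2.** *Let $0\le i\le J$, $t\le T$ and $G=\sum_{j>i}\beta_jv_j(t)$. For $\sigma\in[t-t_i,t]$,*

$$\gamma_iw(\sigma)=F(z(\sigma))+G+\xi(\sigma),\qquad \|\xi(\sigma)\|\le C\eta\gamma_iB_i(t)+Cf(t). \tag{3.3}$$

*Proof.* With $\theta=\eta/t_j$, the recursion (2.4) gives $v_j(\sigma)=\sum_{l\ge1}\theta(1-\theta)^{l-1}w(\sigma-l\eta)$. Applying (3.2) on consecutive intervals of length at most $t_j$ gives

$$\|w(\sigma-l\eta)-w(\sigma)\|\le(1+l\theta)e^{l\theta/4}B_j(\sigma).$$

The weights $\theta(1-\theta)^{l-1}$ sum to $1$, so summation over $l$ yields

$$\|v_j(\sigma)-w(\sigma)\|\le CB_j(\sigma),\qquad\sigma\le T.$$

Inserting this in the recursion for $v_j$, we get $\|v_j(\sigma)-v_j(t)\|\le C(t_i/t_j)B_j(t)$ for $j>i$ and $\sigma\in[t-t_i,t]$.

Let $k=\lfloor\sigma/\eta\rfloor$. Since $\sum_{j\le i}\beta_j=1-\gamma_i$,

$$\xi(\sigma)=F(z^k)-F(z(\sigma))+\sum_{j\le i}\beta_j\big(v_j(\sigma)-w(\sigma)\big)+\sum_{j>i}\beta_j\big(v_j(\sigma)-v_j(t)\big)-F(z^0)\mathbf 1_{\{\sigma<0\}} .$$

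By (2.2) and $N^2\ge2^J$, the first difference has norm at most

$$\eta\big(C\operatorname{osc}_1(w^k)+N^{-2}\|w^k\|\big)\le C\eta B_0(t)\le C\eta\gamma_iB_i(t).$$

The two sums are bounded by $C\eta\gamma_iB_i(t)$ times $\sum_{j\le i}(2/3)^{i-j}$ and $\sum_{j>i}4^{i-j}$, respectively. The last term has norm at most $Cf(t)$. □

**Theorem 3.1.** *There are $\ell$ and $\eta$, depending only on $E$ and $\lambda$, with the following property. Assume (A) with $b=1$, let $D$ be a box, and let $N\ge\ell^7$. Then for every $z^0$, Method 2.1 satisfies*

$$\|z^k-\hat z\|\le CN^3\exp\Big(-\frac{ck}{N^{2-\delta_0}}\Big)\|F(z^0)\|,\qquad k\ge0 .$$

*Proof.* We show that every bound in (3.2) improves by a factor $1/2$, up to a multiple of $f(t)/\gamma_J$.

*Part 1: the levels $0,\dots,J-2$.* Fix $1\le i\le J-1$ and $t\le T$. Write $B=B_i(t)$ and $\Xi=\eta B+f(t)/\gamma_J$. With $G$ from Lemma 3.2, let $y$ solve

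$$\gamma_iy'=F(y)+G\quad\text{on }[t-t_i,t],\qquad y(t-t_i)=z(t-t_i).$$

By (2.2) and (3.3), $\gamma_i(z-y)'=L(\sigma)(z-y)+\xi$ with $L(\sigma)\in\mathcal L_N$. Here and below, $L(\sigma)$ can be chosen measurable by Filippov's selection lemma [9], because $\mathcal L_N$ is compact. Hence

$$\|z-y\|\le Ct_i\Xi\quad\text{on }[t-t_i,t]. \tag{3.4}$$

The function $y'$ is Lipschitz, and $G$ is constant in time. Difference quotients in (2.2), together with compactness of $\mathcal L_N$, give $\gamma_iy''=\tilde L(\sigma)y'$ almost everywhere, with $\tilde L(\sigma)\in\mathcal L_N$. So Lemma 3.1 applies, with $R=\ell^i$, to $g(\tau)=y'(t-t_i+\gamma_i\tau)$.

By (3.3), $\|g(0)-w(t-t_i)\|\le C\Xi$. Therefore

$$\operatorname{osc}_R(g(0))\le2B+C\Xi,\qquad \frac RN\|g(0)\|\le2(2/\ell)^{J-i}B+C\Xi\le\frac4\ell B+C\Xi .$$

Also $t_{i-1}/\gamma_i\le\frac43(R/\ell)^2$. Thus, for $\sigma,\sigma'\in[t-2t_{i-1},t]$ with $|\sigma-\sigma'|\le t_{i-1}$,

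$$\operatorname{osc}_{\ell^{i-1}}(y'(\sigma))+\|y'(\sigma)-y'(\sigma')\|\le\Delta:=C\ell^{-\alpha/4}B+C\Xi. \tag{3.5}$$

We claim that

$$\|w(\sigma)-y'(\sigma)\|\le B/32+\Delta+C\ell^{12}\Xi,\qquad\sigma\in[t-t_{i-1},t]. \tag{3.6}$$

If $i<6$, this follows from (3.4) and the identity $\gamma_i(w-y')=F(z)-F(y)+\xi$. If $i\ge6$, take averages over $[\sigma-t_{i-6},\sigma]$:

- By (3.4), the average of $w-y'=(z-y)'$ has norm at most $C\ell^{12}\Xi$.
- By (3.2), $w(\sigma)$ differs from the average of $w$ by at most $B_{i-6}(\sigma)\le B/32$.
- By (3.5), $y'(\sigma)$ differs from the average of $y'$ by at most $\Delta$.

This proves (3.6).

By (3.5) and (3.6), both $\operatorname{osc}_{\ell^{i-1}}(w(t))$ and $\|w(t)-w(t')\|$, for $t'\in[t-t_{i-1},t]$, are at most

$$\Big(\frac1{16}+C\ell^{-\alpha/4}+C\ell^{12}\eta\Big)B+C\ell^{12}\frac{f(t)}{\gamma_J}.$$

Choose $\ell$ so large that $C\ell^{-\alpha/4}\le1/16$. Then choose $\eta$ so small that $C\ell^{12}\eta\le1/8$. The first term is now at most $B/4=B_{i-1}(t)/2$.

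*Part 2: the norm of $w$ and the levels $J-1$ and $J$.* Apply Lemma 3.2 with $i=J$, so that $G=0$. It gives

$$\gamma_J(z-\hat z)'=L(\sigma)(z-\hat z)+\xi,\qquad\|\xi(\sigma)\|\le C\eta\gamma_JB_J(\sigma)+Cf(\sigma).$$

By Lemma 2.1, the homogeneous equation decays at rate $4\mu$, and $\|z^0-\hat z\|\le K_1N^2\|F(z^0)\|$. Duhamel's formula yields

$$\|z(t)-\hat z\|\le CN^2\big(\eta\gamma_JB_J(t)+f(t)\big),\qquad t\le T. \tag{3.7}$$

Now compare $w(t)$ with its average over $[t-t_{J-6},t]$. Since $t_{J-6}\ge\gamma_JN^2\ell^{-14}$, (3.2) and (3.7) give

$$\|w(t)\|\le\Big(\frac1{64}+C\ell^{14}\eta\Big)B_J(t)+C\ell^{14}\frac{f(t)}{\gamma_J}.$$

Decrease $\eta$ so that the bracket is at most $1/32$. For $i=J-1$ and $i=J$, the two differences in (3.2) are at most three times this bound. They are therefore at most $B_i(t)/2+C\ell^{14}f(t)/\gamma_J$.

*Part 3: conclusion.* The parameters $\ell$ and $\eta$ are now fixed. By the minimality of $A$, Parts 1 and 2 give

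$$A\le A/2+C\,2^J\|F(z^0)\|/\gamma_J .$$

Hence $\gamma_JA\le CN\|F(z^0)\|$. By (3.7), $\|z(t)-\hat z\|\le CN^3f(t)$ for $t\le T$, and $T$ was arbitrary. Finally $\gamma_J=\ell^{-\delta_0J}\le CN^{-\delta_0}$, so $\mu\eta\ge cN^{-2+\delta_0}$. Take $t=k\eta$. □

We turn to the constraint. The error will vanish on a set $Z$, made of the contact set and the complement of $D$, about which nothing is known. The next lemma shows that even an isolated point of $Z$ forces enough decay in its neighbourhood. From now on, constants may also depend on $b$.

**Lemma 3.3.** *Assume (A), and let $Z\subset\mathbb Z^d$ contain $\mathbb Z^d\setminus D$. If $N$ exceeds a constant, there is a function $\psi$ on $D\cup(D+E)$ with $1\le\psi\le C$ such that, for all $L\in\mathcal L_N$ and $x\in D\setminus Z$,*

$$L\psi(x)\le-\frac1{2N^2},\qquad\text{and}\qquad L\psi(x)\le-\frac{c\rho^2}{N^2}\quad\text{if }\operatorname{dist}(x,Z)\le2\rho .$$

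*The constants do not depend on $Z$.*

*Proof.* We first construct a barrier with a pole at the origin. In this construction $L$ is any operator on $\mathbb Z^d$ whose coefficients satisfy (2.1).

Let $\Phi_1(x)=(1+|x|_2^2)^{-q/2}$. For $x\ne0$, the choice of $q$ gives

$$\sum_\nu a(x,\nu)\,\nu^TD^2\Phi_1(x)\nu\ge\frac{q\Phi_1(x)}{1+|x|_2^2}\Big((q+2)\lambda-\sum_\nu|\nu|_2^2\Big)\ge\frac{c\Phi_1(x)}{|x|^2}.$$

In the Taylor expansion of $L\Phi_1(x)$, the first-order term is $O(\Phi_1(x)/(N|x|))$ and the remainder is $O(\Phi_1(x)/|x|^3)$. So there is a constant $R_0$ such that

$$L\Phi_1(x)\ge(c|x|^{-2}-CN^{-2})\Phi_1(x),\qquad|x|\ge R_0 .$$

Next let $\Phi_2(x)=A_1\Lambda^{-|x|_1}$ with $\Lambda=(|E|+2)/\lambda$. Take $A_1\ge1$ so large that $\Phi_2\ge\Phi_1$ for $|x|<R_0$. Every $x\neq0$ has a nearest neighbour of smaller $1$-norm, so

$$L\Phi_2(x)\ge(\lambda\Lambda-|E|-1)\Phi_2(x)=\Phi_2(x).$$

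If a function lies above another and touches it at $x$, its value under $L$ at $x$ is at least as large. Hence $\Phi=\max\{\Phi_1,\Phi_2\}$ satisfies $\Phi\le A_1$ and

$$c|x|^{-q}\le\Phi(x)\le C|x|^{-q},\qquad L\Phi(x)\ge(c|x|^{-2}-CN^{-2})\Phi(x),\qquad x\ne0. \tag{3.8}$$

Put $\chi(x)=\max_{p\in Z}\Phi(x-p)$ and

$$\psi=\varphi+\rho^{q+4}N^{-2}(A_1-\chi).$$

Since $\rho^{q+4}\le N^2$, we have $1\le\psi\le K_b+A_1$.

Let $x\in D\setminus Z$, and let $p$ attain the maximum in $\chi(x)$. By (3.8), $|x-p|\le C\operatorname{dist}(x,Z)$ and

$$L\chi(x)\ge(c|x-p|^{-2}-CN^{-2})\Phi(x-p).$$

The right side is negative only if $|x-p|\ge cN$. Hence $L\chi(x)\ge-CN^{-2-q}\ge-1/(2N^2)$ for large $N$. If $\operatorname{dist}(x,Z)\le2\rho$, then $L\chi(x)\ge c\rho^{-q-2}$ for large $N$, because $\rho\le N^{2/5}$. Both claims now follow from $L\varphi\le-N^{-2}$ and $LA_1\le0$. □

**Theorem 3.2.** *Assume (A), take $\ell$ and $\eta$ from Theorem 3.1, and put $\delta=\delta_0/(q+4)$, which is positive and depends only on $E$ and $\lambda$. There are constants $N_0,C,c$, depending only on $E,\lambda,b$, such that for $N\ge N_0$ Method 2.2 satisfies*

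$$0\le z^{(k)}\le z^*,\qquad\|z^*-z^{(k)}\|\le C\Big(1-\frac{c\rho^2}{N^2}\Big)^k\|z^*\|. \tag{3.9}$$

*For $0<\varepsilon<1$, it reaches $\|z^*-z^{(k)}\|\le\varepsilon\|z^*\|$ after at most*

$$CN^{2-\delta}\log(2/\varepsilon)$$

*sweeps and $CsnN^{2-\delta}\log(2/\varepsilon)$ further operations in exact arithmetic.*

*Proof.* We first show that the iterates stay between $0$ and $z^*$. They are nondecreasing by construction, so they are nonnegative. Suppose $z^{(k)}\le z^*$. Since $F(z^*)\le0$, Lemma 2.1 gives

$$z^{(k)}+\eta F(z^{(k)})\le z^*+\eta F(z^*)\le z^*.$$

Thus $z^{(k+\frac12)}\le z^*$.

For $Q\in\mathcal Q$, abbreviate $F_Q=F_Q(\cdot\,;z^{(k+\frac12)})$. Let $\hat y_Q$ be the exact zero of $F_Q$, extended by $z^{(k+\frac12)}$ outside $Q$. By (2.2), there is $L\in\mathcal L_N$ with

$$L(z^*-\hat y_Q)=F(z^*)\le0\quad\text{on }Q. \tag{3.10}$$

The maximum principle gives $\hat y_Q\le z^*$. Lemma 2.1, applied on $Q$, shows that for large $N$

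$$\max_Q|y_Q-\hat y_Q|\le9K_1\rho^2\|F_Q(y_Q)\|\le N\|F_Q(y_Q)\|. \tag{3.11}$$

So the second entry of the maximum in Step 2 is at most $\hat y_Q(x)$, and $z^{(k+1)}\le z^*$.

Now put $e^{(k)}=z^*-z^{(k)}\ge0$ and $Z=\mathbb Z^d\setminus\{x\in D:z^*(x)>0\}$. Then $e^{(k)}=0$ on $Z$, and $F(z^*)=0$ on $D\setminus Z$. Take $\psi$ from Lemma 3.3, and suppose $e^{(k)}\le\Theta\psi$. We claim that

$$e^{(k+1)}(x)\le\Theta\big(\psi(x)-c\rho^2N^{-2}\big),\qquad x\in D\setminus Z. \tag{3.12}$$

*Case 1: $\operatorname{dist}(x,Z)\le2\rho$.* By Step 1 and (2.2), for some $L\in\mathcal L_N$,

$$e^{(k+1)}(x)\le e^{(k+\frac12)}(x)\le\big((I+\eta L)e^{(k)}\big)(x)\le\Theta\big(\psi(x)+\eta L\psi(x)\big).$$

Lemma 3.3 gives (3.12).

*Case 2: $\operatorname{dist}(x,Z)>2\rho$.* The cube $Q$ with $x\in Q^\circ$ lies in $D\setminus Z$. Hence $Q\in\mathcal Q$, and the right side of (3.10) vanishes.

The function $\zeta(y)=\rho^2-|y-x|_2^2$ is nonpositive outside $Q$, and $L\zeta\ge-C_1$ on $Q$ for a constant $C_1$. Therefore $\tilde\psi=\psi-\zeta/(2C_1N^2)$ satisfies $L\tilde\psi\le0$ on $Q$ and $\tilde\psi\ge\psi$ outside $Q$. The maximum principle gives

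$$z^*(x)-\hat y_Q(x)\le\Theta\tilde\psi(x)=\Theta\Big(\psi(x)-\frac{\rho^2}{2C_1N^2}\Big).$$

Since $F(z^*)=0$ on $Q$, the initial residual of the inner iteration is at most $C\|e^{(k)}\|\le C\Theta$. By Theorem 3.1 and the choice of $m$,

$$2N\|F_Q(y_Q)\|\le CN\rho^3e^{-c\log^2N}\Theta\le N^{-3}\Theta$$

for large $N$. By (3.11), $z^{(k+1)}(x)\ge\hat y_Q(x)-N^{-3}\Theta$. This proves (3.12).

Since $\psi\le C$, (3.12) gives $e^{(k+1)}\le(1-c\rho^2N^{-2})\Theta\psi$. Starting from $\Theta=\|z^*\|$, we obtain (3.9).

It follows that $CN^2\rho^{-2}\log(2/\varepsilon)$ outer iterations suffice. Each point belongs to at most $3^d$ cubes of $\mathcal Q$. So one outer iteration costs at most $1+3^d(m+1)$ sweeps and $Cnm(s+\log N)$ further operations. The stated bounds follow from $\rho^{-\delta_0}\log^3N\le CN^{-\delta}$. □

Theorem 3.2 also covers the unconstrained equation $F(z)=0$ on an arbitrary $D$ satisfying (A). Indeed, $\hat z\ge-K_bN^2\|F(0)\|$ by Lemma 2.1. Shifting the unknown by this constant gives a VNCP whose solution is the shifted $\hat z$.

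## 4. Examples

The following examples are analytical. The first two verify Assumption (A), and the third shows that classical overrelaxation cannot give Theorem 3.2.

**Example 4.1.** Consider the Hamilton–Jacobi–Bellman problem of [13, Example 4.3] with the five-point scheme. Its diffusion operators are $0.002\,\partial_{xx}+0.001\,\partial_{yy}$ and $0.001(\partial_{xx}+\partial_{yy})$. Its nonlinear terms are positive multiples of $z/(1+z)$ and $\arctan z$.

Replacing $z/(1+z)$ by $z/(1+|z|)$ does not change the VNCP, because solutions are nonnegative. After multiplication by a constant times $h^2$, the stencil weights lie in a fixed interval $[\lambda,1]$ and the nonlinear terms have slopes in $[0,Ch^2]$. So (A) holds with $N=c/h$, and $O(h^{-2+\delta}\log(2/\varepsilon))$ sweeps suffice.

**Example 4.2.** Let $\Omega\subset\mathbb R^d$ be any bounded open set. Consider the obstacle problem for an Isaacs equation with finitely many controls,

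$$\min\Big\{z-g,\ \min_i\max_j\big(-\operatorname{tr}(A_{ij}(x)D^2z)-b_{ij}(x)\cdot\nabla z+f_{ij}(x,z)\big)\Big\}=0,$$

with Dirichlet data. Assume that the symmetric matrices $A_{ij}$ have eigenvalues in $[\lambda_0,\Lambda_0]\subset(0,\infty)$, that the $b_{ij}$ are bounded, and that the $f_{ij}$ are nondecreasing and uniformly Lipschitz in $z$. No continuity in $x$ is assumed.

By [21], there is a stencil $E$, depending only on $d$ and $\Lambda_0/\lambda_0$, such that every symmetric matrix with eigenvalues in $[\lambda_0/2,\Lambda_0]$ is a nonnegative combination of the matrices $\nu\nu^T$, $\nu\in E$. Apply this to $A_{ij}$ minus a small multiple of $\sum_\nu\nu\nu^T$. This represents $A_{ij}$ with weights bounded above and away from zero.

Use central differences, subtract $g$ from the unknown, and scale by a constant times $h^2$. For small $h$, the maxima over $j$ are $N$-elliptic maps $r_i$ with $N=c/h$. Theorem 3.2 solves the discrete problem in $O(h^{-d-2+\delta}\log(2/\varepsilon))$ operations, where $\delta$ depends only on $d$ and $\Lambda_0/\lambda_0$.

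**Example 4.3.** Let $D=\{1,\dots,N-1\}^2$, $s=1$ and $M_1=-L$, and let $u_1$ be a constant negative vector. Take $\kappa=0$. Let the horizontal and vertical weights of $L$ be $1$ and $1/2$ where $x_1+x_2$ is even, and $1/2$ and $1$ where it is odd. Then (A) holds. The solution is positive, so projected SOR coincides with SOR near it.

Let $P_l$ be the average over the two neighbours in direction $l$. The Jacobi matrix is

$$P=\tfrac12(P_1+P_2)+\tfrac16(-1)^{x_1+x_2}(P_1-P_2).$$

Put $S=\sin(\pi x_1/N)\sin(\pi x_2/N)$, $\epsilon_N=1-\cos(\pi/N)$ and $\vartheta=\frac13\cos(\pi/N)$. Then $PS=(1-\epsilon_N)S$. On the span of $(-1)^{x_1}S$ and $(-1)^{x_2}S$, the matrix $P$ has eigenvalues $\pm\mathrm i\vartheta$.

The natural ordering is consistent. By Young's relation [26], if $\pi_0$ is an eigenvalue of $P$ and $y^2-\omega\pi_0y+\omega-1=0$, then $y^2$ is an eigenvalue of the SOR matrix with parameter $\omega\in(0,2)$. Taking $\pi_0=\mathrm i\vartheta$ shows that convergence requires $\omega\le2/(1+\vartheta)$, and hence $2-\omega\ge\vartheta$. Taking $\pi_0=1-\epsilon_N$ and $y=1-t$ gives

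$$t^2-(2-\omega+\omega\epsilon_N)t+\omega\epsilon_N=0.$$

For large $N$ this equation has a root in $(0,4\epsilon_N/\vartheta)$. So the SOR matrix has spectral radius at least $1-CN^{-2}$ for every $\omega\in(0,2)$.

## 5. Conclusions

Under Assumption (A), a VNCP can be solved in $O(N^{2-\delta}\log(2/\varepsilon))$ sweeps, where $N$ is of order $1/h$. The two steps of the method have different tasks. The modulus step reduces the error near the contact set and the boundary, and the accelerated block step reduces it elsewhere. The growth like $h^{-2}$ seen for splitting methods is therefore not inherent in uniformly elliptic VNCPs, even nonconvex ones.

The result is asymptotic. The parameters $\ell$ and $\eta$, and hence $\delta$, come from the constant in the Harnack inequality. We have not tested the method numerically and make no claim about its speed on grids of practical size. The best possible exponent remains open, as do the cases of degenerate ellipticity and of two-sided obstacles.

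## References

1. M. Akian, S. Gaubert, Z. Qu, O. Saadi, Multiply accelerated value iteration for nonsymmetric affine fixed point problems and application to Markov decision processes, *SIAM J. Matrix Anal. Appl.*, **43** (2022), 199–232.
2. Z. Bai, Modulus-based matrix splitting iteration methods for linear complementarity problems, *Numer. Linear Algebra Appl.*, **17** (2010), 917–933.
3. O. Bokanowski, S. Maroso, H. Zidani, Some convergence results for Howard's algorithm, *SIAM J. Numer. Anal.*, **47** (2009), 3001–3026.
4. L. Caffarelli, Interior a priori estimates for solutions of fully non-linear equations, *Ann. of Math.*, **130** (1989), 189–213.
5. J. Calder, A. Yezzi, PDE acceleration: a convergence rate analysis and applications to obstacle problems, *Res. Math. Sci.*, **6** (2019), 35.
6. N. De La Vega, A. Farahmand, Implicit-Euler value iteration: long-horizon planning via stable integration of the Bellman residual flow, arXiv:2612.12052.
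7. J.-D. Deuschel, X. Guo, Quenched local central limit theorem for random walks in a time-dependent balanced random environment, *Probab. Theory Related Fields*, **182** (2022), 111–156; arXiv:1710.05508.
8. S. Dong, G. Goranci, L. Li, S. Sachdeva, G. Ye, Fast algorithms for separable linear programs, *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2024.
9. A. Filippov, On certain questions in the theory of optimal control, *J. SIAM Control Ser. A*, **1** (1962), 76–84.
10. G. Gao, S. Wu, Auxiliary space preconditioners for $C^0$ finite element approximation of Hamilton–Jacobi–Bellman equations with Cordes coefficients, arXiv:2108.05177.
11. C. Gear, I. Kevrekidis, Telescopic projective methods for parabolic differential equations, *J. Comput. Phys.*, **187** (2003), 95–109.
12. V. Goyal, J. Grand-Clément, A first-order approach to accelerated value iteration, *Oper. Res.*, **71** (2023), 517–535.
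13. W. Guo, X. Lu, H. Zheng, A two-step iteration method for solving vertical nonlinear complementarity problems, *AIMS Mathematics*, **9** (2024), 14358–14375.
14. R. Hoppe, Multi-grid methods for Hamilton–Jacobi–Bellman equations, *Numer. Math.*, **49** (1986), 239–254.
15. N. Krylov, M. Safonov, A certain property of solutions of parabolic equations with measurable coefficients, *Math. USSR Izv.*, **16** (1981), 151–164.
16. H.-J. Kuo, N. Trudinger, Evolving monotone difference operators on general space-time meshes, *Duke Math. J.*, **91** (1998), 587–607.
17. J. Lee, E. Ryu, Accelerating value iteration with anchoring, *Advances in Neural Information Processing Systems*, **36** (2023).
18. P.-L. Lions, On the Schwarz alternating method II: stochastic interpretation and order properties, in *Domain Decomposition Methods*, Philadelphia: SIAM, 1989, 47–70.
19. J. Lucas, S. Sun, R. Zemel, R. Grosse, Aggregated momentum: stability through passive damping, *International Conference on Learning Representations*, 2019.
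20. F. Mezzadri, A modulus-based formulation for the vertical linear complementarity problem, *Numer. Algorithms*, **90** (2022), 1547–1568.
21. T. Motzkin, W. Wasow, On the approximation of linear elliptic differential equations by difference equations with positive coefficients, *J. Math. and Phys.*, **31** (1953), 253–259.
22. H. Schaeffer, T. Hou, An accelerated method for nonlinear elliptic PDE, *J. Sci. Comput.*, **69** (2016), 556–580.
23. I. Smears, E. Süli, Discontinuous Galerkin finite element approximation of Hamilton–Jacobi–Bellman equations with Cordes coefficients, *SIAM J. Numer. Anal.*, **52** (2014), 993–1016.
24. S. Xie, Z. Yang, H. Xu, A modulus-based matrix splitting method for the vertical nonlinear complementarity problem, *J. Appl. Math. Comput.*, **69** (2023), 2987–3003.
25. D. Yarotsky, Corner gradient descent, arXiv:2504.12519.
26. D. Young, *Iterative solution of large linear systems*, New York: Academic Press, 1971.
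27. L. Zhang, Two-step modulus-based matrix splitting iteration method for linear complementarity problems, *Numer. Algorithms*, **57** (2011), 83–99.
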